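\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Blend}{\mathrm{Blend}}

\title{Group Fairness without Group Labels\\ in Multi-Task Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning algorithms that maintain demographic parity while they learn are told the group of every user. We determine what it costs never to be told. Users belong to $Z$ hidden groups with unknown dynamics, and each user stays for $n$ episodes. We give an algorithm that sees no group label and, with high probability, satisfies parity on every task in every episode of every user. After polynomially many users, its regret per user is $\tilde O(\sqrt{Zn}/\tau)$ against the best fair policies that know both the labels and the dynamics. Here $\tau$ is the slack of an initial fair policy. This bound does not depend on the numbers of states, actions or tasks, and the groups need not be separated. It is optimal up to logarithms as soon as there are two tasks and three groups. With a single task, the factor $1/\tau$ disappears from the leading term. The parity guarantee holds even if the group model is wrong: it covers, in an arbitrary population, all sufficiently large groups that the initial policy treats fairly. The results hold for finite-horizon and discounted problems.
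\end{abstract}

\section{Introduction}

A system that serves people over time usually pursues several goals, and it can treat two groups equally on one goal and unequally on another. Song et al.\ (2025) therefore ask for demographic parity on all tasks, throughout learning. In their model the groups share the reward functions and differ in their dynamics. They obtain zero violation and sublinear regret.

Their algorithms use group labels twice: to estimate one model per group, and to decide which policy a person receives. Labels are often missing in the two applications that motivate their work.

\textbf{Scenario 1: Recommender Systems.} A platform may be unable to ask for a user's income or ethnicity, or forbidden to act on it. It does see the same account return for many sessions. These sessions are far too few to learn that person's dynamics from scratch.

\textbf{Scenario 2: Language Model Assistants.} Conversations arrive without demographic annotation. The operator may not even know which division of the users an auditor will later examine. A guarantee for one declared list of groups is then of limited use.

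Without labels it is not clear that a learner can even measure the disparity it must control. Giving everyone one fixed policy can lose a constant fraction of the return. Adapting to each user requires exploration, which affects the groups differently. We show that all three difficulties can be overcome and find the cost of doing so. With returns scaled to $[0,1]$, our results are as follows.

\begin{enumerate}
\item \emph{Parity needs no labels and no correct model.} Our algorithm is fair in every episode, on every task, for all pairs of large groups that the initial policy treats fairly. The groups may overlap, be heterogeneous, and be named afterwards (Theorem~\ref{thm:fair}).
\item \emph{The price of missing labels is $\tilde\Theta(\min\{1,\sqrt{Z/n}/\tau\})$ per episode}, in the worst case over the model of Song et al.\ with at least two tasks and three groups. So, up to logarithms, $Z/(\tau x)^2$ episodes per user are necessary and sufficient to come within a small $x$ of the label-aware optimum, however large the MDP (Theorems~\ref{thm:regret} and~\ref{thm:lower}).
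\item \emph{The second task is expensive and later tasks are free.} For one task and large $n$, the price is $\tilde\Theta(\sqrt{Z/n})$. A second task multiplies it by $1/\tau$. Further tasks do not increase it.
\item \emph{The initial fair policy can be removed.} Once the learning phase is over, only the first $\tilde O(Z/\tau^2)$ episodes of each user can then be unfair. This number is optimal up to logarithms (Theorem~\ref{thm:nobase}).
\end{enumerate}

These results are statistical. The learning phase has polynomial length, but it uses exhaustive search.

\section{Related Works}

\textbf{Fairness and Safety in Reinforcement Learning.} Parity of returns was studied by Wen et al.\ (2021) and Chi et al.\ (2022). Satija et al.\ (2023) obtain zero violation for one task, and Song et al.\ (2025) for several. Both build on the safe learning method of Liu et al.\ (2021), whose regret was improved by Yu et al.\ (2024), among others. These fairness results all observe the group. Mixing with a strictly feasible policy is an idea from this literature. Testing a candidate on fresh data before deploying it follows Thomas et al.\ (2019).

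\textbf{Fairness without Demographics.} Hashimoto et al.\ (2018) control the loss of the worst-off large subpopulation without labels. We borrow their idea of protecting all large subpopulations, but parity is a two-sided constraint that a bound on the worst loss does not give. For one-shot decisions, disparity is in general not identified from proxies (Kallus et al., 2022), and blind rules can be worse than aware ones (Lipton et al., 2018). Ling and Ziani (2026) show linear regret for group-blind recommendation when the decision is independent of the arriving user's valuations. In our setting the user returns, so later decisions can depend on earlier behavior.

\textbf{Latent Bandits and Latent MDPs.} With known models and no constraint, optimistic elimination has regret $\tilde O(\sqrt{Zn})$ (Hong et al., 2020; see also Maillard and Mannor, 2014). Our search rule extends that idea to two-sided control of many tasks. Unknown mixtures of MDPs can be learned under separation (Brunskill and Li, 2013; Kausik et al., 2023; Chen et al., 2024). Without separation and with one episode per user, the sample complexity is exponential in $Z$ (Kwon et al., 2021, 2024). These results do not give the estimate we need, so we prove it as a supporting step. That step uses second moments followed by experimental design, as Kwon et al.\ (2022) do for bandits, and a disagreement-driven loop, as in Kwon et al.\ (2024).

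\section{Label-Free Group Fairness in Finite-Horizon MDP}

\subsection{Preliminaries}

Let $\mathcal S$ and $\mathcal A$ be finite state and action sets and let $H$ be the horizon. Put $\mathcal X=[H]\times\mathcal S\times\mathcal A$ and $D=|\mathcal X|$. Policies are randomized and Markov. We summarize an episode by the probability vector $X$ that puts mass $1/H$ on each visited triple $(h,s_h,a_h)$.

The tasks $r_1,\dots,r_M\in[0,1]^{\mathcal X}$ are known. The return on task $m$ is $\langle r_m,X\rangle\in[0,1]$, the total reward divided by $H$. The objective is $u=\frac1M\sum_m r_m$. An MDP $P$ consists of an initial distribution and transition kernels. We write $d_P^\pi=\E[X]$ and $J(\pi;P,r)=\langle r,d_P^\pi\rangle$. For fixed $P$, the vectors $d_P^\pi$ form a polytope (Altman, 1999).

Users $k=1,2,\dots$ arrive in sequence, and each stays for $n$ episodes. Every user has a private type, drawn i.i.d.\ from the population. Given the type and the policy played, an episode is independent of the past. Types are never revealed.

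A \emph{strategy} is a randomized rule that chooses the policy of each episode from the same user's earlier episodes. The learner chooses the strategy $\sigma^k$ for user $k$ from the data of previous users.

\subsection{Group Fairness}

A \emph{group} $G$ is any event about the type. Let $J_t(\sigma;G,r)$ be the expected return in episode $t$ under strategy $\sigma$, given $G$. Let
\[
\bar J_\ell(\sigma;G,r)=\frac1\ell\sum_{t\le \ell}J_t(\sigma;G,r).
\]
We omit $G$ when it is the whole population. The \emph{gap} between $G$ and $G'$ in episode $t$ is
\[
\max_m|J_t(\sigma;G,r_m)-J_t(\sigma;G',r_m)|.
\]

The learner is given a policy $\pi^0$, tolerances $0\le\epsilon^0<\epsilon\le1$, a share $\omega\in(0,1]$, an integer $Z$ and a confidence level $\delta$. Put $\tau=\epsilon-\epsilon^0$. A pair of groups is \emph{protected} if both have probability at least $\omega$ and their gap under $\pi^0$ is at most $\epsilon^0$.

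Fairness will need no further assumption. For regret we use the model of Song et al.\ (2025).

\begin{assumption}[Group MDPs]\label{as:model}
The population is partitioned into at most $Z$ groups with unknown shares $w_z\ge\omega$. Users in group $z$ follow an unknown MDP $P_z$.
\end{assumption}

\begin{assumption}[Initial strictly fair policy]\label{as:base}
Every pair of these groups is protected.
\end{assumption}

The benchmark knows the MDPs and the labels. For a tolerance $e$, define
\begin{equation}\label{eq:opt}
\OPT(e)=\max_{(\pi_z)}\sum_z w_zJ(\pi_z;P_z,u)
\quad\text{s.t.}\quad
|J(\pi_i;P_i,r_m)-J(\pi_j;P_j,r_m)|\le e\quad\forall i,j,m .
\end{equation}
For equal shares this is the program of Song et al., up to scaling. The regret on one user, and the cost of tightening the tolerance, are
\[
\Reg(\sigma)=\sum_{t=1}^n\big(\OPT(\epsilon)-J_t(\sigma;u)\big),
\qquad
\Lambda=\frac{\OPT(\epsilon)-\OPT(\epsilon^0)}{\tau}\in[0,1/\tau].
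\]

\subsection{Algorithm for Zero Violation without Labels}\label{sec:alg}

Set
\[
L=\log\frac{32Zn}{\omega},\quad \zeta=\frac{\omega}{4\sqrt n},\quad
\Delta=12\sqrt{ZL/n},\quad B=112\sqrt{ZL},\quad b=\frac{4B}{\tau}.
\]
The algorithm fits a model, builds two search rules, audits them, and blends them with $\pi^0$. To \emph{abort} means to play $\pi^0$ for all later users. If $n<2Z$, the algorithm aborts at once.

\textbf{Safe Data Collection.} Until the audit ends, each user is \emph{enrolled} in the current experiment independently with probability $\tau$. All other episodes use $\pi^0$.

\textbf{Model Fitting.} The procedure of Appendix~\ref{app:fit} either aborts or returns at most $Z$ MDPs $\hat P_j$ with shares $\hat w_j\ge\omega$.

\textbf{Search Rules.} For each $e\in\{\epsilon^0,\epsilon\}$ we build a strategy $\rho_e$. Solve the linear program \eqref{eq:opt} for the fitted model with tolerance $e+2\Delta$, and abort if it is infeasible. Call the solution $(\pi_j)$ and put
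\[
\hat J_{j,m}=J(\pi_j;\hat P_j,r_m),\qquad \hat u_j=J(\pi_j;\hat P_j,u),\qquad
I_m=\big[\min_j\hat J_{j,m},\ \max_j\hat J_{j,m}\big].
\]
Order the indices so that $\hat u_1\ge\hat u_2\ge\cdots$. For every pair $(i,j)$, choose a witness task
\[
m(i,j)\in\arg\max_m|J(\pi_i;\hat P_j,r_m)-\hat J_{i,m}|.
\]
The rule $\rho_e$ starts at $i=1$ and plays $\pi_i$. After its $a$-th episode with $\pi_i$, it computes the average return of those $a$ episodes on each task $m(i,j)$. If one of these differs from $\hat J_{i,m(i,j)}$ by more than $\Delta+\sqrt{L/a}$, the rule moves to $i+1$, unless $i$ is the last index. Monitoring only witness tasks removes the dependence on $M$.

\textbf{Label-Free Audit.} Run each $\rho_e$ on $N_3=\lceil\zeta^{-2}\log(16nM/\delta)\rceil$ enrolled users. Call a user an \emph{$(\ell,m)$-outlier} if their average return on task $m$ over the first $\ell$ episodes is farther than $43\sqrt{ZL/\ell}$ from $I_m$. Abort if, for some $e,\ell,m$, the fraction of outliers exceeds $2\zeta$. The point is that if almost every individual lands near $I_m$, then so does every large group.

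\textbf{Blending.} A search rule is nearly fair on average over time. It can still be very unfair in a particular episode, for example just after a switch. We correct this with a random clock.

Let $\sigma,\rho$ be strategies, and let $p_t\in(0,1]$ with $p_t/t$ nonincreasing. The strategy $\Blend(\sigma,\rho,p)$ draws independent uniform variables $U\in(0,1]$ and $V\in[0,1)$ once per user. It sets
\[
\ell_t=\lfloor V+p_1+\dots+p_t\rfloor,
\]
and calls episode $t$ \emph{active} if $\ell_t>\ell_{t-1}$.
\begin{itemize}
\item In an inactive episode it performs the next step of $\sigma$, which is step $t-\ell_t$.
\item In an active episode it plays the policy that $\rho$ chooses at its step $\lceil U\ell_t\rceil$. The trajectory is passed to $\rho$ only the first time that step is played.
\end{itemize}
Neither $\sigma$ nor $\rho$ sees the other's data. After a successful audit, every user receives $\sigma_2$, where
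\begin{align*}
\sigma_1&=\Blend(\pi^0,\rho_{\epsilon^0},p), & p_t&=\min\{1,t/b^2\},\\
\sigma_2&=\Blend(\sigma_1,\rho_{\epsilon},p'), & p'_t&=t/(\sqrt t+b)^2 .
\end{align*}

\subsection{Theoretical Guarantees}

The first result uses neither assumption. In particular, users need not follow MDPs, and there may be infinitely many types.

\begin{theorem}[Fairness violation]\label{thm:fair}
For every population, with probability at least $1-\delta$,
\[
|J_t(\sigma^k;G,r_m)-J_t(\sigma^k;G',r_m)|\le\epsilon
\]
simultaneously for all protected pairs $(G,G')$, all users $k$, all episodes $t\le n$ and all tasks $m$.
\end{theorem}

When the group model is correct, the same algorithm competes with the label-aware optimum.

\begin{theorem}[Regret bound]\label{thm:regret}
Under Assumptions~\ref{as:model} and~\ref{as:base}, with probability at least $1-\delta$, every user $k>K_0$ has
\[
\Reg(\sigma^k)\le(6+16\Lambda)B\sqrt n+\min\Big\{n,\frac{16B^2}{\tau^2}\Big\}
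\le\frac{26B\sqrt n}{\tau}=O\Big(\frac{\sqrt{ZnL}}{\tau}\Big).
\]
Here $K_0=\tilde O\big(Z^4D^5H^4n^4/(\omega^6\tau)\big)$, which depends on $M$ and $1/\delta$ only logarithmically. If $M=1$, then $\Lambda\le1$.
\end{theorem}

The total regret over $K$ users is therefore $\tilde O(K\sqrt{Zn}/\tau)+nK_0$. The next result shows that the first term is unavoidable. It applies even if the MDPs are known and parity is required only on average over a user's $n$ episodes.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $Z\ge3$, $H\ge2$, $n\ge1$ and $0\le\epsilon^0<\epsilon\le1/4$. There are instances with $Z$ equal shares, satisfying Assumptions~\ref{as:model} and~\ref{as:base}, with the following properties.
\begin{enumerate}
\item[(a)] For each $M\ge2$ and $\Lambda_0\in[1,1/\tau]$, some instance has $\Lambda\le\Lambda_0$, and every strategy with $|\bar J_n(\sigma;i,r_m)-\bar J_n(\sigma;j,r_m)|\le\epsilon$ for all $i,j,m$ has
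\[
\Reg(\sigma)\ge\frac{\Lambda_0}{768}\min\{n\tau,\sqrt{Zn}\}.
\]
\item[(b)] For $M=1$, some instance forces $\Reg(\sigma)\ge\frac1{64}\min\{n\tau,\sqrt{Zn}\}$ for every strategy.
\end{enumerate}
\end{theorem}

Taking $\Lambda_0=1/\tau$ shows that the worst-case regret per user is $\tilde\Theta(\min\{n,\sqrt{Zn}/\tau\})$ for every $M\ge2$. For $M=1$ and $n\ge Z/\tau^4$, it is $\tilde\Theta(\sqrt{Zn})$.

A single policy that is fair to all groups may be unknown, or may not exist. The last result covers this case.

\begin{theorem}[No initial fair policy]\label{thm:nobase}
Suppose Assumption~\ref{as:model} holds and \eqref{eq:opt} is feasible at $e=\epsilon^0$. Run the algorithm with an arbitrary $\pi^0$. With probability at least $1-\delta$, the bounds of Theorem~\ref{thm:regret} hold, and all gaps between the groups are at most $\epsilon$ for $k>K_0$ and $t\ge4b^2=O(ZL/\tau^2)$.

Conversely, for $Z\ge3$, $H\ge2$, $\epsilon\le1/4$ and $\tau\le1/20$, there is such an instance on which every strategy violates parity in every episode $t\le Z/(6400\tau^2)$.
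\end{theorem}

All four theorems are proved in Appendix~\ref{app:proofs}.

\section{Label-Free Group Fairness in Infinite-Horizon MDP}

Consider a discount factor $\gamma<1$ and stationary policies. Put $\mathcal X=\mathcal S\times\mathcal A$, $D=|\mathcal X|$, $H=1/(1-\gamma)$, and
\[
d_P^\pi(s,a)=(1-\gamma)\sum_{h\ge0}\gamma^h\Pr(s_h=s,a_h=a).
\]
An episode ends after each step with probability $1-\gamma$, and $X$ is the point mass at its last state-action pair. Then $\E[X]=d_P^\pi$, and $J$ is the normalized discounted return.

\begin{theorem}[Discounted setting]
Theorems~\ref{thm:fair}--\ref{thm:nobase} hold in this setting, the lower bounds for $\gamma\ge1/2$.
\end{theorem}

\begin{proof}
The upper bounds use three facts about MDPs. First, $X$ is a probability vector whose mean $d_P^\pi$ is continuous in $\pi$. Second, the occupancies of a fixed MDP form a polytope. Third, Lemma~\ref{lem:adv} holds. All three are true here. In the lower bounds, rewards are paid only after the first step, and those steps have total weight $\gamma\ge1/2$. Random termination can only hide the outcome of the first step, so the divergence bound in Lemma~\ref{lem:count} still holds.
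\end{proof}

\section{Conclusion}

Repeated interaction can replace demographic labels in multi-task fair reinforcement learning. Parity can be kept in every episode, for groups the learner never sees, at a worst-case price of $\tilde\Theta(\min\{1,\sqrt{Z/n}/\tau\})$ per episode.

The regret bound, unlike the fairness guarantee, needs homogeneous groups. The polynomial $K_0$ is large, and we give no polynomial-time implementation of the fitting step. Finally, the algorithm adapts to each user's behavior, so using no labels does not mean giving everyone the same policy.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

E. Altman. \emph{Constrained Markov Decision Processes}. Chapman \& Hall, 1999.

P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.

A. Bhaskara, S. Mahabadi, A. Vakilian. Tight bounds for volumetric spanners and applications. \emph{NeurIPS}, 2023.

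A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 1989.

E. Brunskill, L. Li. Sample complexity of multi-task reinforcement learning. \emph{UAI}, 2013.

F. Chen, C. Daskalakis, N. Golowich, A. Rakhlin. Near-optimal learning and planning in separated latent MDPs. arXiv:2406.07920, 2024.

J. Chi et al. Towards return parity in Markov decision processes. \emph{AISTATS}, 2022.

L. Devroye, G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

T. Hashimoto, M. Srivastava, H. Namkoong, P. Liang. Fairness without demographics in repeated loss minimization. \emph{ICML}, 2018.

J. Hong et al. Latent bandits revisited. \emph{NeurIPS}, 2020.

S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.

N. Kallus, X. Mao, A. Zhou. Assessing algorithmic fairness with unobserved protected class using data combination. \emph{Management Science}, 2022.

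C. Kausik, K. Tan, A. Tewari. Learning mixtures of Markov chains and MDPs. \emph{ICML}, 2023.

J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. RL for latent MDPs: regret guarantees and a lower bound. arXiv:2102.04939, 2021.

J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. Tractable optimality in episodic latent MABs. arXiv:2210.03528, 2022.

J. Kwon, S. Mannor, C. Caramanis, Y. Efroni. RL in latent MDPs is tractable: online guarantees via off-policy evaluation. arXiv:2406.01389, 2024.

C. Ling, J. Ziani. Fair recommender systems for intersecting groups. arXiv:2610.40936, 2026.

Z. Lipton, J. McAuley, A. Chouldechova. Does mitigating ML's impact disparity require treatment disparity? \emph{NeurIPS}, 2018.

T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, C. Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. \emph{NeurIPS}, 2021.

O.-A. Maillard, S. Mannor. Latent bandits. \emph{ICML}, 2014.

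H. Satija, A. Lazaric, M. Pirotta, J. Pineau. Group fairness in reinforcement learning. \emph{TMLR}, 2023.

K. Song, R. Jiang, R. Chandra, S. Zhang. Group fairness in multi-task reinforcement learning. arXiv:2503.07817, 2025.

P. Thomas et al. Preventing undesirable behavior of intelligent machines. \emph{Science}, 2019.

M. Wen, O. Bastani, U. Topcu. Algorithms for fairness in sequential decision making. \emph{AISTATS}, 2021.

K. Yu, D. Lee, W. Overman, D. Lee. Improved regret bound for safe reinforcement learning via tighter cost pessimism and reward optimism. arXiv:2410.10158, 2024.
\par}

\appendix

\section{Algorithm for Model Fitting}\label{app:fit}

Let $\Theta$ be the set of models $(w_z,P_z)_z$ with at most $Z$ components and all shares at least $\omega$. A \emph{test} is a pair $v=(\pi,f)$ with $f\in[-1,1]^{\mathcal X}$. We view it as the function $v(P)=\langle f,d_P^\pi\rangle$. For functions $y,y'$ of an MDP and a model $\theta$, put
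\[
\langle y,y'\rangle_\theta=\sum_zw_z\,y(P_z)\,y'(P_z),\qquad \|y\|_\theta^2=\langle y,y\rangle_\theta .
\]
Suppose one user from $\theta$ plays $\pi$ and then $\pi'$, producing $X$ and $X'$. Then $\langle f,X\rangle\langle f',X'\rangle$ has mean $\langle(\pi,f),(\pi',f')\rangle_\theta$. Set
\[
\eta=\frac{\omega}{100n},\quad \kappa=\frac{\omega\eta^2}{1600H^2},\quad \lambda=\frac\kappa D,\quad
T=\Big\lceil4ZD\log_2\frac4\lambda\Big\rceil,\quad \xi=\frac\kappa T,
\]
\[
N_1=\Big\lceil\frac{2}{\xi^2}\Big(2D+\log\frac{8T^2}{\delta}\Big)\Big\rceil,\qquad
N_2=\Big\lceil\frac{CZ^2}{\zeta^2}\Big(Z^2\log(2Z)+\log\frac4\delta\Big)\Big\rceil,
\]
where $C$ is a large absolute constant. The procedure aborts whenever a required choice does not exist.

\begin{enumerate}
\item Start with an empty list $\Psi$ of policies. For every ordered pair of entries of $\Psi$, including an entry paired with itself, use $N_1$ enrolled users to estimate the means above for all $f,f'$. Each pair is measured once. Let $\mathcal C\subseteq\Theta$ consist of the models that match all these estimates within $\xi$.

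\item Look for $\theta',\theta''\in\mathcal C$ and tests $v,v'$ with $|\langle v,v'\rangle_{\theta'}-\langle v,v'\rangle_{\theta''}|>\eta$. If they exist, append the policies of $v$ and $v'$ to $\Psi$, update the estimates and $\mathcal C$, and repeat. Abort if $|\Psi|$ would exceed $T$.

\item Choose $\bar\theta\in\mathcal C$, with components $\bar P_j$. Apply Lemma~\ref{lem:span} to the compact set of vectors $(v(\bar P_j))_j$, where $v$ ranges over all tests. This gives tests $v_1,\dots,v_{2Z}$.

\item For each of $N_2$ enrolled users, run the policy of each $v_i$ for $\lfloor n/(2Z)\rfloor$ episodes. Record the vector $Y\in\mathbb R^{2Z}$ of average observed test values.

\item Let $\mathcal H$ be the class of intersections of at most $2Z$ open or closed halfspaces in $\mathbb R^{2Z}$. Return any $\hat\theta\in\mathcal C$ whose law of $Y$ is within $\zeta/(4Z)$ of the empirical law on every set in $\mathcal H$.
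\end{enumerate}

\section{Proofs for the Finite-Horizon Setting}\label{app:proofs}

\subsection{High Probability Good Event}

The algorithm enrolls at most $N=T^2N_1+N_2+2N_3$ users. Put $K_0=\lceil(2N+8\log(4/\delta))/\tau\rceil$, which has the order stated in Theorem~\ref{thm:regret}. Under Assumption~\ref{as:model}, $\theta$ denotes the true model. Consider the following events. An event about a step that is never reached holds vacuously.

\begin{itemize}
\item $\mathcal E_1$: every estimate in Steps 1 and 2 is within $\xi$ of its mean.
\item $\mathcal E_2$: the empirical law of $Y$ is within $\zeta/(4Z)$ of the true law on $\mathcal H$.
\item $\mathcal E_3$: every outlier fraction in the audit is within $\zeta$ of its probability.
\item $\mathcal E_4$: data collection ends by user $K_0$.
\end{itemize}

\begin{lemma}\label{lem:good}
For every population, each of these events has probability at least $1-\delta/4$.
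\end{lemma}

\begin{proof}
Each experiment is fixed before its users are drawn, so we may condition on the past.

For $\mathcal E_1$, the error is bilinear in $(f,f')$. It therefore suffices to consider the $4^D$ pairs of sign vectors. Hoeffding's inequality bounds the failure probability by $2T^24^D\exp(-N_1\xi^2/2)\le\delta/4$.

For $\mathcal E_2$, apply Lemma~\ref{lem:vc}.

For $\mathcal E_3$, Hoeffding's inequality gives the bound $4nM\exp(-2N_3\zeta^2)\le\delta/4$.

For $\mathcal E_4$, a $\mathrm{Binomial}(K_0,\tau)$ variable is below $\tau K_0/2$ with probability at most $\exp(-\tau K_0/8)\le\delta/4$, and $\tau K_0/2\ge N$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:fair}}

\begin{lemma}[Random clock]\label{lem:blend}
In $\Blend(\sigma,\rho,p)$, let $A_t$ be the indicator that episode $t$ is active. Then $\E[A_t]=p_t$, and for every $G$ and $r$,
\[
J_t(\Blend(\sigma,\rho,p);G,r)=\E_V\big[(1-A_t)J_{t-\ell_t}(\sigma;G,r)+A_t\bar J_{\ell_t}(\rho;G,r)\big].
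\]
Moreover, $\E[A_t/\sqrt{\ell_t}]\le2\sqrt{p_t/t}$. Terms with a zero indicator are read as zero.
\end{lemma}

\begin{proof}
Let $F_t=p_1+\dots+p_t$. Then $\E[\ell_t]=F_t$ and $A_t=\ell_t-\ell_{t-1}$, so $\E[A_t]=p_t$.

Condition on the type and on $(U,V)$. The sequence $\lceil U\ell\rceil$, $\ell=1,2,\dots$, starts at $1$ and has increments $0$ or $1$. So $\sigma$ and $\rho$ each take their steps in order, at fixed episodes, and receive a fresh trajectory at every step. The policies that each one chooses therefore have the same law as in a run on its own. In an active episode, the expected return is thus that of step $\lceil U\ell_t\rceil$ of $\rho$. Given $V$, this index is uniform on $[\ell_t]$. The pair $(U,V)$ is independent of the type, so averaging gives the identity.

Since $p_s\ge sp_t/t$ for $s\le t$, we have $F_t\ge tp_t/2$. In an active episode,
\[
\ell_t\ge\max\{1,\lfloor F_t\rfloor\}\ge F_t/2\ge tp_t/4 .
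\]
Hence $\E[A_t/\sqrt{\ell_t}]\le2p_t/\sqrt{tp_t}$.
\end{proof}

\begin{lemma}[Soundness of the audit]\label{lem:audit}
Suppose $\mathcal E_3$ holds and the audit succeeds. Then for all groups $G,G'$ of probability at least $\omega$, both values of $e$, and all $\ell\le n$ and $m$,
\[
|\bar J_\ell(\rho_e;G,r_m)-\bar J_\ell(\rho_e;G',r_m)|\le e+B/\sqrt\ell .
\]
\end{lemma}

\begin{proof}
A random user is an $(\ell,m)$-outlier with probability at most $3\zeta$. Given $G$, this probability is at most $3\zeta/\omega\le1/\sqrt n$. The distance to $I_m$ is a convex function, bounded by $1$ on $[0,1]$. By Jensen's inequality, $\bar J_\ell(\rho_e;G,r_m)$ is within $44\sqrt{ZL/\ell}$ of $I_m$. The same holds for $G'$. The length of $I_m$ is at most $e+2\Delta\le e+24\sqrt{ZL/\ell}$, and $24+2\cdot44=112$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
Work on $\mathcal E_3$ and fix a protected pair. During data collection its gap is at most $(1-\tau)\epsilon^0+\tau\le\epsilon$. After an abort it is at most $\epsilon^0$.

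Suppose the audit succeeds. By Lemmas~\ref{lem:blend} and~\ref{lem:audit}, the gap of $\sigma_1$ in episode $t$ is at most
\begin{equation}\label{eq:s1}
\epsilon^0+2B\sqrt{p_t/t}\le\epsilon^0+2B/b=\epsilon-\tau/2 .
\end{equation}
By the same two lemmas, the gap of $\sigma_2$ in episode $t$ is at most
\begin{equation}\label{eq:s2}
(1-p'_t)(\epsilon-\tau/2)+p'_t\epsilon+\frac{2B}{\sqrt t+b}\le\epsilon .
\end{equation}
The last step uses $1-p'_t\ge1-\sqrt{p'_t}=b/(\sqrt t+b)$ and $b\tau/2=2B$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:regret}}

If $n<2Z$, the regret bound is trivial, because $\Reg\le n\le16B^2/\tau^2$. Assume $n\ge2Z$ and work on $\mathcal E_1\cap\dots\cap\mathcal E_4$. Then $\theta\in\mathcal C$ at all times. We show in turn that fitting succeeds, that the search rules pass the audit, and that blending loses little.

\begin{lemma}\label{lem:loop}
Step 2 of the fitting procedure ends without aborting.
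\end{lemma}

\begin{proof}
For a policy $\pi$, let $x^\pi=(\sqrt{w_z}\,d^\pi_{P_z})_z$, padded with zeros to lie in $\mathbb R^{ZD}$. Then $\|x^\pi\|_2\le1$. Consider a round that starts with $\Psi=(\psi_i)$ and $|\Psi|\le T$. Put
\[
W=\lambda I+\sum_ix^{\psi_i}(x^{\psi_i})^\top .
\]
Call $\pi$ \emph{spanned} if $(x^\pi)^\top W^{-1}x^\pi\le1$.

\textbf{Part 1: a spanned policy is a combination of measured policies in every model of $\mathcal C$.} Let $\pi$ be spanned. Put $c_i=(x^{\psi_i})^\top W^{-1}x^\pi$ and $x^\circ=\lambda W^{-1}x^\pi$. Then
\[
x^\pi=\sum_ic_ix^{\psi_i}+x^\circ,\qquad
\|c\|_2^2+\|x^\circ\|_2^2/\lambda=(x^\pi)^\top W^{-1}x^\pi\le1 .
\]
In particular $\|c\|_1^2\le T$. For $f\in[-1,1]^{\mathcal X}$, define
\[
y_f(P)=\Big\langle f,\ d_P^\pi-\sum_ic_id_P^{\psi_i}\Big\rangle .
\]
By Cauchy--Schwarz, $\|y_f\|_\theta^2\le D\|x^\circ\|_2^2\le\kappa$. Taking $f\equiv1$ gives $|1-\sum_ic_i|\le\sqrt\kappa$.

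Fix $f$, a model $\theta'\in\mathcal C$ and a component $Q$ of $\theta'$. Let $g$ be given by Lemma~\ref{lem:adv} for $(Q,\pi,f)$. By part (i) of that lemma, $y_g(P)=-\sum_ic_i\langle g,d_P^{\psi_i}\rangle$ for \emph{every} MDP $P$. So $y_g$ is a combination of measured tests. Both $\theta$ and $\theta'$ match the measurements, and therefore
\[
\|y_g\|_{\theta'}^2\le\|y_g\|_\theta^2+2\xi\|c\|_1^2\le3\kappa .
\]
It follows that $|y_g(Q)|\le\sqrt{3\kappa/\omega}$. By part (ii) of Lemma~\ref{lem:adv},
\[
y_f(Q)=\Big(1-\sum_ic_i\Big)\langle f,d_Q^\pi\rangle+2H\,y_g(Q).
\]
Hence $|y_f(Q)|\le5H\sqrt{\kappa/\omega}=\eta/8$.

\textbf{Part 2: every round appends a policy that is not spanned.} Suppose the policies of $v$ and $v'$ are both spanned. Part 1 gives combinations $\tilde v,\tilde v'$ of measured tests, with coefficient vectors of $\ell_1$-norm at most $\sqrt T$. They are within $\eta/8$ of $v,v'$ on all components of all models in $\mathcal C$. Replacing $(v,v')$ by $(\tilde v,\tilde v')$ changes the inner product in any such model by at most $3\eta/8$. Two models in $\mathcal C$ agree on $\langle\tilde v,\tilde v'\rangle$ within $2\xi T=2\kappa$. So they agree on $\langle v,v'\rangle$ within $6\eta/8+2\kappa\le\eta$, and Step 2 cannot select these tests.

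\textbf{Part 3: counting the rounds.} Appending a policy that is not spanned at least doubles $\det W$. Suppose $sZD$ rounds have appended policies. Bounding the determinant by the trace gives
\[
2^s\le1+2s/\lambda\le(1+2s)/\lambda\le4\cdot2^{s/2}/\lambda .
\]
So $s\le2\log_2(4/\lambda)$, and the new list has length $2sZD\le T$. By induction the limit is never exceeded, and the loop ends.
\end{proof}

For two MDPs write $\|P-Q\|=\max_v|v(P)-v(Q)|$, where the maximum is over all tests. Call $z$ and $j$ \emph{close} if $\|P_z-\hat P_j\|\le\Delta$.

\begin{lemma}\label{lem:fit}
Fitting returns a model $\hat\theta$. There is a coupling of $z\sim w$ and $j\sim\hat w$ under which $z$ and $j$ are close with probability at least $1-\zeta$.
\end{lemma}

\begin{proof}
By $\mathcal E_2$, the true model qualifies in Step 5, so some $\hat\theta$ is returned.

Let $\phi(P)=(v_i(P))_{i\le2Z}$. For every test $v$ there is a vector $c$ with $\|c\|_2\le1$ such that $y=v-\sum_ic_iv_i$ vanishes on the components of $\bar\theta$. Since Step 2 has ended, every $\theta'\in\mathcal C$ satisfies
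\[
\|y\|_{\theta'}^2\le(1+\sqrt{2Z})^2\eta\le6Z\eta .
\]
So $|y|\le\sqrt{6Z\eta/\omega}\le\frac14\sqrt{Z/n}$ on the components of $\theta'$. Applying this to $\theta$ and $\hat\theta$ gives
\begin{equation}\label{eq:embed}
\|P_z-\hat P_j\|\le\|\phi(P_z)-\phi(\hat P_j)\|_2+\tfrac12\sqrt{Z/n}.
\end{equation}

The points $\phi(P_z)$ and $\phi(\hat P_j)$ give at most $2Z$ distinct centers. Partition $\mathbb R^{2Z}$ by nearest center, breaking ties in a fixed order. Every cell belongs to $\mathcal H$. So the probability of each cell differs by at most $\zeta/(2Z)$ between $\theta$ and $\hat\theta$. The two laws of the cell of $Y$ are therefore within $\zeta/2$ in total variation.

For a user with MDP $P$, the vector $Y$ has mean $\phi(P)$. Its coordinates are independent averages of at least $n/(4Z)$ independent variables in $[-1,1]$. By Hoeffding's inequality, for every unit vector $a$ and $x>0$,
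\[
\Pr\big(\langle a,Y-\phi(P)\rangle\ge x\big)\le\exp\big(-nx^2/(8Z)\big).
\]
Let $R=\sqrt{32ZL/n}$, and let $P$ be a component of either model. Landing in the cell of a center farther than $R$ from $\phi(P)$ requires a deviation of at least $R/2$ toward that center. Over all centers, this has probability at most $2Z\exp(-L)\le\zeta/4$.

Couple the cells under the two models optimally. Then draw $z$ and $j$ from their conditional laws given the cells. With probability at least $1-\zeta$, the cells coincide and both $\phi(P_z)$ and $\phi(\hat P_j)$ are within $R$ of the common center. In that case \eqref{eq:embed} gives $\|P_z-\hat P_j\|\le2R+\frac12\sqrt{Z/n}\le\Delta$.
\end{proof}

\begin{lemma}[Search rules]\label{lem:search}
For $e\in\{\epsilon^0,\epsilon\}$, the linear program defining $\rho_e$ is feasible. For all $\ell\le n$ and $m$, a random user is an $(\ell,m)$-outlier with probability at most $\zeta$, and
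\[
\bar J_\ell(\rho_e;u)\ge\OPT(e)-B/\sqrt\ell .
\]
\end{lemma}

\begin{proof}
\textbf{Part 1: planning.} All shares exceed $\zeta$. By Lemma~\ref{lem:fit}, every $z$ is therefore close to some $j$, and every $j$ is close to some $z$.

Let $(\pi_z^*)$ solve \eqref{eq:opt}, which is feasible by Assumption~\ref{as:base}. Give each fitted component $j$ the policy $\pi_z^*$ of the close $z$ with the largest $J(\pi_z^*;P_z,u)$. This assignment is feasible at tolerance $e+2\Delta$. By the coupling, its value is at least $\OPT(e)-\zeta-\Delta$. So $\sum_j\hat w_j\hat u_j$ is at least this large.

Let $j(z)$ be the smallest index close to $z$. It has the largest $\hat u_j$ among those indices. Using the coupling again,
\begin{equation}\label{eq:value}
\sum_zw_z\hat u_{j(z)}\ge\sum_j\hat w_j\hat u_j-\zeta\ge\OPT(e)-\Delta-2\zeta .
\end{equation}

\textbf{Part 2: one user.} Fix a user in group $z$ and put $j=j(z)$. Draw $n$ trajectories of each $\pi_i$ in advance. Let $\mathcal F$ be the event that, for every $i$, every witness task of $i$ and every $a\le n$, the average of the first $a$ returns is within $\sqrt{L/a}$ of its mean. Then $\Pr(\mathcal F^c)\le2Z^2n\exp(-2L)\le\zeta/2$.

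On $\mathcal F$, the switching condition is never met at index $j$, because $z$ and $j$ are close. So the index $i_s$ used at step $s$ satisfies $i_s\le j$, and hence $\hat u_{i_s}\ge\hat u_j$. Define
\[
\mathrm{err}(i)=\max_m|J(\pi_i;P_z,r_m)-\hat J_{i,m}| .
\]
Suppose $\mathcal F$ holds and $\pi_i$ is played for the $(a+1)$-th time, with $a\ge1$. The switching condition was not met after $a$ plays. So for $m=m(i,j)$,
\[
|J(\pi_i;P_z,r_m)-\hat J_{i,m}|\le\Delta+2\sqrt{L/a},
\qquad
|J(\pi_i;\hat P_j,r_m)-\hat J_{i,m}|\le2\Delta+2\sqrt{L/a}.
\]
The witness task maximizes the left side of the second inequality, so that inequality holds for all tasks. Passing from $\hat P_j$ back to $P_z$ gives
\[
\mathrm{err}(i)\le3\Delta+2\sqrt{2L/(a+1)} .
\]
This also holds for $a=0$, since $\mathrm{err}(i)\le1$. At most $Z$ indices are used, so summing and applying Cauchy--Schwarz gives, on $\mathcal F$,
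\begin{equation}\label{eq:err}
\frac1\ell\sum_{s\le\ell}\mathrm{err}(i_s)\le3\Delta+4\sqrt{2ZL/\ell}\le42\sqrt{ZL/\ell}.
\end{equation}

\textbf{Part 3: conclusions.} Fix $\ell$ and $m$. By the Azuma--Hoeffding inequality, the realized average return is within $\sqrt{L/\ell}$ of $\frac1\ell\sum_{s\le\ell}J(\pi_{i_s};P_z,r_m)$, except with probability $2\exp(-2L)\le\zeta/2$. Every $\hat J_{i,m}$ lies in $I_m$. With \eqref{eq:err}, this bounds the outlier probability by $\zeta$.

On $\mathcal F$ we also have $J(\pi_{i_s};P_z,u)\ge\hat u_{j(z)}-\mathrm{err}(i_s)$. Combining \eqref{eq:value} and \eqref{eq:err},
\[
\bar J_\ell(\rho_e;u)\ge\OPT(e)-\Delta-3\zeta-42\sqrt{ZL/\ell}\ge\OPT(e)-B/\sqrt\ell . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
By Lemma~\ref{lem:search} and $\mathcal E_3$, the audit succeeds. By $\mathcal E_4$, every user $k>K_0$ receives $\sigma_2$.

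Every step $s\ge b^2$ of $\sigma_1$ is active. Lemmas~\ref{lem:blend} and~\ref{lem:search} therefore give, for all $s\le n$,
\[
\OPT(\epsilon)-J_s(\sigma_1;u)\le\mathbf 1\{s<b^2\}+\Lambda\tau+2B/\sqrt s .
\]
Now apply Lemma~\ref{lem:blend} to $\sigma_2$ and sum over episodes. The inactive episodes run steps $1,\dots,n-\ell_n$ of $\sigma_1$. Over the active episodes, $\ell_t$ takes each of the values $1,\dots,\ell_n$ once. Since $\sum_{s\le n}s^{-1/2}\le2\sqrt n$,
\[
\Reg(\sigma_2)\le\min\{n,b^2\}+\Lambda\tau\,\E[n-\ell_n]+6B\sqrt n .
\]
Also,
\[
\E[n-\ell_n]=\sum_{t\le n}(1-p'_t)\le\sum_{t\le n}\frac{2b}{\sqrt t}\le4b\sqrt n .
\]
Substituting $b=4B/\tau$ gives the first bound. The second follows from $\Lambda\le1/\tau$, $\tau\le1$ and $\min\{n,b^2\}\le b\sqrt n$.

Finally, let $M=1$. Let $(y_z^*)$ be the optimal returns at tolerance $\epsilon$, and let $(y_z^0)$ be feasible returns at tolerance $\epsilon^0$. The values $y_z=\max\{y^*_z,y^0_z\}$ differ from one another by at most $\epsilon$. Put
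\[
y'_z=\min\Big\{y_z,\ \min_iy_i+\epsilon^0\Big\}.
\]
Then $y_z^0\le y'_z\le y_z$, so group $z$ can attain $y'_z$ by convexity. The returns $y'$ are feasible at tolerance $\epsilon^0$, and $y'_z\ge y^*_z-\tau$. Hence $\Lambda\le1$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:lower}}

All instances have one initial state and actions $a_0,\dots,a_{Z'}$. The first action leads to one of four absorbing states. That state records whether the action was $a_0$ and whether it \emph{succeeded}. Rewards are paid only in the absorbing states, which carry at least half of the total weight.

We scale task 1 so that a success has return $1/2$ and a failure has return $0$. An action has \emph{value} $x$ if it succeeds with probability $2x$. The policy $\pi^0$ plays $a_0$.

For $\alpha\in(0,1/4]$, define MDPs $P_1,\dots,P_{Z'}$ as follows. In $P_j$, action $a_j$ has value $1/4$, and every other $a_i$ with $i\ge1$ has value $1/4-\alpha$. Action $a_0$ has a value common to all $j$, specified later. The next lemma is the standard argument of Auer et al.\ (2002).

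\begin{lemma}\label{lem:count}
Let $Z'\ge\max\{2,Z/2\}$ and $t\le Z/(256\alpha^2)$. Every strategy satisfies
\[
\frac1{Z'}\sum_{j=1}^{Z'}\Pr\nolimits_{P_j}(\text{episode $t$ starts with }a_j)\le\frac34 .
\]
\end{lemma}

\begin{proof}
Let $P_\circ$ give value $1/4-\alpha$ to all $a_i$ with $i\ge1$, and the common value to $a_0$. Let $n_j$ be the expected number of episodes before $t$ that start with $a_j$ under $P_\circ$. We have
\[
\mathrm{KL}\big(\mathrm{Ber}(1/2-2\alpha)\,\|\,\mathrm{Ber}(1/2)\big)\le16\alpha^2 .
\]
By the chain rule and Pinsker's inequality, the $j$-th probability exceeds its value under $P_\circ$ by at most $\sqrt{8\alpha^2n_j}$. Since $\sum_jn_j\le t$, the average is at most $1/Z'+\sqrt{8\alpha^2t/Z'}\le1/2+1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\alpha=\min\{\tau,\frac1{16}\sqrt{Z/n}\}$, so that Lemma~\ref{lem:count} applies to all $t\le n$.

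\textbf{Part (a).} Let $Z'=\lceil Z/2\rceil$. Group $j\le Z'$ follows $P_j$, with $a_0$ of value $1/4$. The remaining groups are identical \emph{reference} groups. In them, $a_0$ has value $1/4+\epsilon^0$ and every other action has value $1/4+\epsilon$. On each of tasks $2,\dots,M$, starting with $a_0$ has return $0$, and starting with any other action has return $\Lambda_0\tau/2$. Assumption~\ref{as:base} holds.

Give $a_j$ to group $j$ and $a_1$ to the reference groups. This is feasible at tolerance $\epsilon$, and it maximizes every task for every group. So it attains $\OPT(\epsilon)$. Playing $a_0$ instead loses between $\Lambda_0\tau/4$ and $\Lambda_0\tau$ of the objective in any group. In particular $\Lambda\le\Lambda_0$.

Fix a strategy that is fair on average. Let $q$ be the expected fraction of a reference user's episodes that start with $a_0$, and let $q_j$ be the same fraction for group $j$. Let $f_j$ be the expected fraction of group $j$'s episodes that start with neither $a_0$ nor $a_j$. Parity on task 1 requires
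\[
\big(\tfrac14+\epsilon-q\tau\big)-\big(\tfrac14-\alpha f_j\big)\le\epsilon,
\qquad\text{that is,}\qquad q\ge\alpha f_j/\tau .
\]
Write $\bar q$ and $\bar f$ for the averages of $q_j$ and $f_j$ over $j\le Z'$. Lemma~\ref{lem:count} gives $\bar q+\bar f\ge1/4$. Since $\alpha\le\tau$, we get $q+\bar q\ge\alpha/(4\tau)$. Each of the two kinds of groups has total share at least $1/3$. Therefore
\[
\Reg(\sigma)\ge n\cdot\frac{\Lambda_0\tau}{4}\cdot\frac{q+\bar q}{3}
\ge\frac{\Lambda_0n\alpha}{48}\ge\frac{\Lambda_0}{768}\min\{n\tau,\sqrt{Zn}\}.
\]

\textbf{Part (b).} Take $Z'=Z$, give $a_0$ value $1/4-\alpha$, and keep only task 1. Both $\pi^0$ and the optimal assignment have gap zero. By Lemma~\ref{lem:count}, $\Reg(\sigma)\ge n\alpha/4$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:nobase}}

The proof of Theorem~\ref{thm:regret} used Assumption~\ref{as:base} only to know that \eqref{eq:opt} is feasible at $\epsilon^0$. So its bounds still hold.

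The fairness claim is vacuous if $n<2Z$. Otherwise the audit succeeds on the good event. For $s\le4b^2$ we have $1-p'_s\ge1/3$. So in $\sigma_2$, for every $t\ge4b^2$,
\[
t-\ell_t\ge\sum_{s\le t}(1-p'_s)-1\ge\frac{4b^2-1}{3}-1\ge b^2 .
\]
From its step $b^2$ on, $\sigma_1$ never plays $\pi^0$. At those steps \eqref{eq:s1} holds for all groups of share at least $\omega$, whatever $\pi^0$ is. Then \eqref{eq:s2} gives the claim.

For the converse, take one task, $Z'=\lceil Z/2\rceil$ and $\alpha=5\tau$. Group $j\le Z'$ follows $P_j$, with $a_0$ of value $1/4-\alpha$. In the remaining groups every action has value $1/4+\epsilon^0$. Giving $a_j$ to group $j$ is feasible at tolerance $\epsilon^0$. For $t\le Z/(6400\tau^2)$, Lemma~\ref{lem:count} gives a group whose expected return in episode $t$ is at most $1/4-\alpha/4$. The gap in that episode is at least $\epsilon^0+5\tau/4>\epsilon$. \qed

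\section{Supporting Lemmas}

\begin{lemma}[Performance difference; Kakade and Langford, 2002]\label{lem:adv}
For every MDP $Q$, policy $\pi$ and $f\in[-1,1]^{\mathcal X}$, there is $g\in[-1,1]^{\mathcal X}$ such that
\begin{enumerate}
\item[(i)] $\langle g,d_P^\pi\rangle=0$ for every MDP $P$;
\item[(ii)] $\langle f,d_Q^{\psi}\rangle=\langle f,d_Q^\pi\rangle+2H\langle g,d_Q^{\psi}\rangle$ for every policy $\psi$.
\end{enumerate}
This holds in both the finite-horizon and the discounted setting.
\end{lemma}

\begin{proof}
Let $g$ be the advantage function of $\pi$ in $Q$ for reward $f$, divided by $2H$. Unnormalized values lie in $[-H,H]$, so $|g|\le1$. At every state, the average of $g$ over the actions of $\pi$ is zero. This gives (i), whatever the distribution of states. Part (ii) is the performance difference identity, divided by $H$.
\end{proof}

\begin{lemma}[Volumetric spanner; see Bhaskara et al., 2023]\label{lem:span}
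A nonempty compact set in a space of dimension at most $Z$ contains points $y_1,\dots,y_{2Z}$, possibly repeated, such that each of its points equals $\sum_ic_iy_i$ for some $c$ with $\|c\|_2\le1$.
\end{lemma}

\begin{proof}
Work in the span of the set, of dimension $d\le Z$. Choose the points to maximize $\det W$, where $W=\sum_iy_iy_i^\top$. For a point $y$ of the set, put $s=y^\top W^{-1}y$, $s_i=y_i^\top W^{-1}y_i$ and $c_i=y_i^\top W^{-1}y$. Then $y=\sum_ic_iy_i$, $\|c\|_2^2=s$ and $\sum_is_i=d$.

Replacing $y_i$ by $y$ multiplies the determinant by $(1-s_i)(1+s)+c_i^2$, which is therefore at most $1$. Summing over $i$ gives $(2Z-d)(1+s)+s\le2Z$. So $s\le d/(2Z-d+1)\le1$.
\end{proof}

\begin{lemma}[Uniform convergence; Blumer et al., 1989; Devroye and Lugosi, 2001]\label{lem:vc}
Intersections of at most $k$ open or closed halfspaces in $\mathbb R^d$ form a class of VC dimension $O(dk\log(2k))$. For such a class, of VC dimension $v$, a sample of $O((v+\log(1/\delta))/x^2)$ i.i.d.\ points estimates the probability of every set within $x$, with probability at least $1-\delta$.
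\end{lemma}

\end{document}
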